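# Short proofs for the continuous mapping approach to $U$- and $V$-statistics

Claude

*Autonomous unpublished manuscript*

**Abstract.** Beutner and Zähle wrote the error of a $V$-statistic as a linear plus a quadratic functional of the empirical process, and deduced limit theorems from this representation. We prove their representation theorem in full generality by applying Fubini's theorem to a truncation of $F_n-F$. No integration-by-parts formula is quoted. A different truncation shows that all their boundary conditions can be dropped when the estimator is a distribution function. We also give a short proof of their companion theorem on the weighted empirical process of a long-memory sequence, under a weaker moment condition. There, one conditional expectation and Taylor's formula replace the usual expansion in multilinear forms.

## 1. Introduction

Since von Mises [13] and Hoeffding [8], limit theorems for $U$- and $V$-statistics have usually started by separating a linear part from a degenerate part. Let $F$ be a distribution function (df) on $\mathbb R$, let $g:\mathbb R^2\to\mathbb R$ be measurable, and put

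$$V_g(F):=\iint g\,dF\,dF,\qquad g_{1,F}:=\int g(\cdot,y)\,dF(y),\qquad g_{2,F}:=\int g(x,\cdot)\,dF(x).$$

For an estimator $F_n$ with error $H_n:=F_n-F$, bilinearity gives

$$V_g(F_n)-V_g(F)=\sum_{i=1}^2\int g_{i,F}\,dH_n+\iint g\,dH_n\,dH_n.\tag{1}$$

The main theorem of Beutner and Zähle [4], Theorem 3.3, gives conditions under which this can be rewritten as

$$V_g(F_n)-V_g(F)=-\sum_{i=1}^2\int H_n(x-)\,dg_{i,F}(x)+\iint H_n(x-)H_n(y-)\,dg(x,y).\tag{2}$$

Their weak limit theorem, Theorem 3.15, follows by continuous mapping. Their applications to long memory rest on a further result, Theorem 4.1. We prove all three.

The proof of (2) in [4] quotes a univariate integration-by-parts formula from [3] and a nine-term bivariate formula of Gill, van der Laan and Wellner [6]. For later multivariate formulas, see Radulović, Wegkamp and Zhao [12] and Ansari [1]. We need only the case in which $H_n$ has bounded support. Then $dH_n$ has mass zero and annihilates constants, so that a single change in the order of integration suffices. This use of Fubini's theorem is classical and is familiar from Hoeffding's covariance identity; see Lo [9].

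The general case follows by truncation. Cutting off the *argument* of $H_n$ gives the theorem of [4]. Cutting off its *small values*, a device borrowed from the theory of Sobolev spaces, gives (2) without boundary conditions whenever $F_n$ is a df.

The long-memory theorem belongs to a line of work begun by Dehling and Taqqu [5] and continued by Ho and Hsing [7] and Wu [14]. Its proof in [4] quotes Wu's uniform expansion in multilinear forms of the innovations. It then converts these forms into Appell polynomials by the multinomial formula of Avram and Taqqu [2]. We need neither step. Conditionally on the remote past, the remainder of the Appell expansion is controlled by an ordinary Taylor remainder, and a doubling argument sums the resulting bounds. The only non-central limit theorem we quote is the scalar one of [2] for a single polynomial, which [4] uses as well.

Several ingredients of that proof are known. The splitting into a martingale and a smooth part, and the use of Sobolev norms, come from Wu and Mielniczuk [16] and Wu [14, 15]. The chaining is standard, and the doubling argument is adapted from Peligrad and Utev [10]. The simplification comes from combining the latter with the identity (12) below. It does not yield Wu's explicit rates, which the theorem does not require.

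Section 2 treats the representation and the weak limit theorem. Section 3, which can be read independently, treats long memory.

## 2. Representation (2): Conditions, proof, and application

Let $\mathbb{BV}_{\rm loc,rc}$ denote the right-continuous functions on $\mathbb R$ of locally bounded variation. Let $\mathbb{BV}^2_{\rm loc,rc}$ denote the upper right-continuous functions on $\mathbb R^2$ of locally bounded Vitali variation. Such a function $g$ generates, on bounded sets, a finite signed measure $dg$ with

$$dg\big((a,x]\times(b,y]\big)=g(x,y)-g(x,b)-g(a,y)+g(a,b).\tag{3}$$

We write $|dg|$ for the total variation measure, and $g(dx,y)$ and $g(x,dy)$ for the measures generated by the sections of $g$.

### 2.1. Conditions for the representation (2)

**Assumption 2.1.** The process $F_n$ is non-decreasing and càdlàg, with variation at most 1. For every $n$, almost surely:

- (a) $g$ is integrable with respect to $dF\otimes dF$, $dF_n\otimes dF$, $dF\otimes dF_n$ and $dF_n\otimes dF_n$.
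- (b) $g\in\mathbb{BV}^2_{\rm loc,rc}$, and $g_{1,F}$, $g_{2,F}$ and all sections of $g$ belong to $\mathbb{BV}_{\rm loc,rc}$.
- (c) $\int|H_n(x-)|\,|dg_{i,F}|(x)<\infty$ for $i=1,2$, and $\iint|H_n(x-)H_n(y-)|\,|dg|(x,y)<\infty$.

For fixed $n$ and for $m\in\mathbb N$, put $I_m:=(-m,m]$ and $\nu_m:=H_n(m)\delta_m-H_n(-m)\delta_{-m}$.

**Assumption 2.2.** For every $n$, almost surely, the following expressions tend to zero as $m\to\infty$:

$$\int g_{i,F}\,d\nu_m\quad(i=1,2),\qquad B_{0,m}:=\iint g\,d\nu_m\,d\nu_m,$$

$$B_{1,m}:=\int\nu_m(dy)\int_{I_m}H_n(x-)\,g(dx,y),\qquad B_{2,m}:=\int\nu_m(dx)\int_{I_m}H_n(y-)\,g(x,dy).$$

Assumption 2.1 collects conditions (a)–(c) of Lemmas 3.4 and 3.6 in [4]. Assumption 2.2 follows from their conditions (d), specialized to symmetric intervals and squares. Thus case (i) of the next theorem contains Theorem 3.3 of [4]. Case (ii) is an addition.

**Theorem 2.3.** *Let Assumption 2.1 hold, and suppose that either*

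- (i) *Assumption 2.2 holds, or*
- (ii) *every $F_n$ is almost surely a df.*

*Then almost surely, for every $n$, the right-hand sides of (1) and (2) agree term by term. In particular, (2) holds.*

**Lemma 2.4.** *Let $h$ be right-continuous, of bounded variation and of bounded support. Let $\psi\in\mathbb{BV}_{\rm loc,rc}$, and let $g$ be as in Assumption 2.1(b). Then*

$$\int\psi\,dh=-\int h(s-)\,d\psi(s),\qquad \iint g\,dh\,dh=\iint h(s-)h(t-)\,dg(s,t).\tag{4}$$

**Proof.** Choose $(a,b)$ containing the support of $h$. The measure $dh$ has mass zero, and $dh([s,b])=-h(s-)$ for $s\le b$. The functions $g(x,a)$, $g(a,y)$ and $g(a,a)$ are bounded on $[a,b]^2$ and depend on at most one variable. They therefore integrate to zero against $dh\otimes dh$. By (3) and Fubini's theorem for finite signed measures,

$$\iint g\,dh\,dh=\iint dg\big((a,x]\times(a,y]\big)\,dh(x)\,dh(y)=\iint_{(a,b]^2}dh([s,b])\,dh([t,b])\,dg(s,t).$$

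This is the second identity. The first follows in the same way from $\psi(x)-\psi(a)=d\psi((a,x])$. ∎

**Proof of Theorem 2.3.** Fix $n$ and an outcome for which the assumptions hold. Write $H:=H_n$, and let $\psi$ be $g_{1,F}$ or $g_{2,F}$. By Assumption 2.1(a) and (c), the decomposition (1) is valid and all four integrals in (4) converge absolutely for $h=H$. We have to prove (4) for $h=H$.

(i) Put $h_m:=H\mathbf 1_{[-m,m)}$. Then

$$h_m(s-)=H(s-)\mathbf 1_{I_m}(s),\qquad \mathbf 1_{I_m}\,dH=dh_m+\nu_m .$$

Insert the second identity and apply Lemma 2.4 to $\psi$, to $g$, and to the sections of $g$ at $\pm m$. This gives

$$\int_{I_m}\psi\,dH=-\int_{I_m}H(s-)\,d\psi(s)+\int\psi\,d\nu_m,$$

$$\iint_{I_m^2}g\,dH\,dH=\iint_{I_m^2}H(s-)H(t-)\,dg(s,t)-B_{1,m}-B_{2,m}+B_{0,m}.$$

Let $m\to\infty$ and use dominated convergence.

(ii) Put $h_m:=\operatorname{sgn}(H)\,(|H|-1/m)^+$. Since $H(\pm\infty)=0$, Lemma 2.4 applies to $h_m$. We have $|h_m|\le|H|$ and $h_m\to H$ uniformly. So the right-hand sides of (4) converge to those for $H$ by dominated convergence.

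Both $h_m$ and $H-h_m$ are non-decreasing functions of $H$, so their increments never have opposite signs. Hence

$$|dH|=|dh_m|+|d(H-h_m)|.$$

Total variation is lower semicontinuous under pointwise convergence, so $\liminf_m|dh_m|(\mathbb R)\ge|dH|(\mathbb R)$. It follows that $dh_m=\rho_m\,dH$ with $|\rho_m|\le1$ and $\int|1-\rho_m|\,|dH|\to0$. Along a subsequence, $\rho_m\to1$ holds $|dH|$-almost everywhere. Dominated convergence now applies to the left-hand sides as well. ∎

### 2.2. Weak limit theorems

Let $(\mathbf V,d)$ be a metric space of bounded càdlàg functions on $\overline{\mathbb R}$, equipped with the $\sigma$-algebra $\mathcal V$ generated by the coordinate projections. Convergence in distribution is understood as in Pollard [11]. Put

$$\Phi_i(f):=-\int f(x-)\,dg_{i,F}(x)\quad(i=1,2),\qquad \Phi_3(f):=\iint f(x-)f(y-)\,dg(x,y).$$

**Theorem 2.5.** *Let $0<a_n\to\infty$, and assume that:*

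- (a) *the assumptions of Theorem 2.3 hold;*
- (b) *$\Phi_1,\Phi_2,\Phi_3$ are well defined, $\mathcal V$-measurable and $d$-continuous on $\mathbf V$;*
- (c) *$a_nH_n$ and $B^\circ$ are random elements of $(\mathbf V,\mathcal V)$ with $a_nH_n\xrightarrow{\mathsf d}B^\circ$, and $B^\circ$ lies almost surely in a separable set $S\in\mathcal V$ of completely regular points.*

*Then*

$$a_n\big(V_g(F_n)-V_g(F)\big)\xrightarrow{\mathsf d}\Phi_1(B^\circ)+\Phi_2(B^\circ).$$

*If the linear part of (1) vanishes almost surely for every $n$, then also*

$$a_n^2\big(V_g(F_n)-V_g(F)\big)\xrightarrow{\mathsf d}\Phi_3(B^\circ).$$

**Proof.** Under (c), the Continuous Mapping theorem ([11], Section IV.2) gives $\Phi(a_nH_n)\xrightarrow{\mathsf d}\Phi(B^\circ)$ for every measurable continuous $\Phi:\mathbf V\to\mathbb R$. By Theorem 2.3,

$$a_n\big(V_g(F_n)-V_g(F)\big)=(\Phi_1+\Phi_2)(a_nH_n)+a_n^{-1}\Phi_3(a_nH_n).$$

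The last term tends to zero in probability, which proves the first claim. In the degenerate case the first term is zero, and multiplication by $a_n$ gives the second claim. ∎

## 3. The empirical process of a linear long-memory sequence

Let $X_t:=\sum_{s\ge0}c_s\varepsilon_{t-s}$, where the $\varepsilon_t$ are i.i.d. with mean zero, variance $\sigma^2$ and df $G$. Let $F$ be the df of $X_1$, and $\hat F_n$ the empirical df of $X_1,\dots,X_n$.

Fix $p\in\mathbb N$ and $\lambda\ge0$. Put $\phi(x):=(1+|x|)^\lambda$ and $\|f\|_\phi:=\sup_x|f(x)|\phi(x)$. Let $\mathbb D_\phi$ be the space of càdlàg functions with $\|f\|_\phi<\infty$, equipped with this norm and the projection $\sigma$-algebra.

For a random variable $Y$ with $2p$ finite moments, define the Appell polynomials $P_0^Y,\dots,P_p^Y$ by

$$P_0^Y=1,\qquad (P_j^Y)'=P_{j-1}^Y,\qquad \mathbb E[P_j^Y(Y)]=0\quad(j\ge1).$$

Write $P_j:=P_j^{X_1}$ and, for $q\le p$,

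$$\mathcal E_{n,q}:=\hat F_n-\sum_{j=0}^q(-1)^jF^{(j)}\,\frac1n\sum_{t=1}^nP_j(X_t).$$

**Theorem 3.1.** *Assume that:*

- (a) *$c_s=s^{-\beta}\ell(s)$ for $s\ge1$, with $\beta\in(\frac12,1)$ and $\ell$ slowly varying;*
- (b) *$\mathbb E|\varepsilon_1|^{2r}<\infty$, where $r:=p\vee(\lambda+1)$;*
- (c) *$G$ is $p+1$ times differentiable and $\sum_{j=1}^{p+1}\int|G^{(j)}|^2\phi^2\,dx<\infty$;*
- (d) *$p(2\beta-1)<1$.*

*Put $d_n:=n^{1/2-\beta}\ell(n)$. Then*

$$\mathbb E\|\mathcal E_{n,p}\|_\phi=o(d_n^p),\tag{5}$$

*and*

$$d_n^{-p}\,\mathcal E_{n,p-1}\xrightarrow{\mathsf d}(-1)^pF^{(p)}Z_{p,\beta}\qquad\text{in }\mathbb D_\phi .$$

*Here, with $W$ a standard Gaussian white noise,*

$$Z_{p,\beta}:=\sigma^p\int_{u_1<\dots<u_p<1}\bigg\{\int_{u_p\vee0}^1\prod_{j=1}^p(v-u_j)^{-\beta}\,dv\bigg\}\,W(du_1)\cdots W(du_p).$$

**Remark 3.2.** This is Theorem 4.1 of [4], with the moment order $(4+2\lambda)\vee2p$ lowered to $(2+2\lambda)\vee2p$. Two normalizations in the printed statement have been corrected.

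(i) The limit in [4] has a constant depending only on $p$ and $\beta$ in place of $\sigma^p$. Doubling the innovations and halving the coefficients preserves $(X_t)$ but multiplies $d_n^{-p}$ by $2^p$. So the constant must depend on $\sigma$.

(ii) The expansion in [4] is written with the monic polynomials $j!P_j$. For $p\ge3$ this changes $\mathcal E_{n,p-1}$ by a term of exact order $d_n^2$, by (6) below, and destroys tightness at the scale $d_n^p$.

We use the following scalar result of Avram and Taqqu [2], Theorem 2. Under (a), (d) and $\mathbb E|\varepsilon_1|^{2p}<\infty$,

$$T_n:=\frac1{nd_n^p}\sum_{t=1}^nP_p(X_t)\xrightarrow{\mathsf d}Z_{p,\beta}.\tag{6}$$

The task is to prove (5).

### 3.1. Preliminaries

Constants $C$ do not depend on $n$ or $k$. About the coefficients, the proof of (5) uses only $\sum_{s\ge k}c_s^2=O(d_k^2)$, which follows from Karamata's theorem. After shifting and rescaling the innovations, we may thus assume $c_0=1$. Put $\mathcal F_t:=\sigma(\varepsilon_s:s\le t)$ and $L_t:=X_t-\varepsilon_t$.

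We need three facts about Appell polynomials. For a polynomial $f$ of degree at most $p$, for $U\in L^{2p}$ independent of $Y$, and for $j\le p$,

$$f=\sum_{i=0}^p\mathbb E[f^{(i)}(Y)]\,P_i^Y,\qquad \mathbb E[P_j^{U+Y}(U+y)]=P_j^Y(y),\qquad \|P_j^Y(Y)\|_2\le C_p\|Y\|_{2p}^j.\tag{7}$$

The first identity is immediate on the basis $P_0^Y,\dots,P_p^Y$. The left-hand side of the second satisfies the conditions defining $P_j^Y$. The bound follows by induction from the first identity with $f(y)=y^j$.

Let $\mathcal H$ be the separable Hilbert space of locally absolutely continuous functions with

$$\|f\|^2:=\int(f^2+f'^2)\,\phi^2\,dx<\infty.$$

For an $\mathcal H$-valued random variable, write $\|\xi\|_2:=(\mathbb E\|\xi\|^2)^{1/2}$. Put $\tau_zf:=f(\cdot-z)$. From $f(x)^2\le2\int_x^{x+1}(f^2+f'^2)$ and $\phi(x+z)\le\phi(x)\phi(z)$ we obtain

$$\|f\|_\phi\le C\|f\|,\qquad \|\tau_zf\|\le\phi(z)\|f\|.\tag{8}$$

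The map $z\mapsto\tau_zf$ is continuous in $\mathcal H$, since smooth functions of bounded support are dense.

By (c), $G',\dots,G^{(p)}$ belong to $\mathcal H$. In particular they are bounded and continuous. So, whenever $\mathbb E\phi(V)<\infty$, the df $\mathbb E[\tau_VG]$ has the derivatives $\mathbb E[\tau_VG^{(j)}]\in\mathcal H$, $1\le j\le p$. This applies to $F=\mathbb E[\tau_{L_1}G]$.

Now write $n\mathcal E_{n,p}=M_n+S_n$, where

$$M_n:=\sum_{t=1}^n\big(\mathbf 1_{[X_t,\infty)}-\tau_{L_t}G\big),\qquad S_n:=\sum_{t=1}^n\xi_t,\qquad \xi_t:=\tau_{L_t}G-\sum_{j=0}^p(-1)^jF^{(j)}P_j(X_t).\tag{9}$$

The function $\tau_zG-G=-\int_0^z\tau_uG'\,du$ has $\mathcal H$-norm at most $C|z|\phi(z)$, and $\tau_{L_t}G-F$ is the centered version of $\tau_{L_t}G-G$. By (b), $\xi_t$ is therefore a square-integrable element of $\mathcal H$. It is a fixed measurable function of $(\varepsilon_t,\varepsilon_{t-1},\dots)$.

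### 3.2. The smooth part

**Lemma 3.3.** *As $k\to\infty$, $\ \|\mathbb E[\xi_k\mid\mathcal F_0]\|_2=o(d_k^p)$.*

**Proof.** Put $Y_k:=\sum_{s\ge k}c_s\varepsilon_{k-s}$. For centered i.i.d. variables $\eta_s$ and $q\ge2$, the Marcinkiewicz–Zygmund inequality gives

$$\Big\|\sum_sb_s\eta_s\Big\|_q\le C_q\|\eta_0\|_q\Big(\sum_sb_s^2\Big)^{1/2}.\tag{10}$$

Split each innovation into a bounded centered part and a centered part of arbitrarily small $L^{2r}$-norm. Applying (10) with $q=4r$ and $q=2r$, respectively, shows that the variables $|Y_k/d_k|^{2r}$ are uniformly integrable. Since $d_k\to0$, for each $\delta>0$ we get

$$\|Y_k\|_{2r}=O(d_k),\qquad \big\||Y_k|^r\mathbf 1_{\{|Y_k|>\delta\}}\big\|_2=o(d_k^r).\tag{11}$$

The variable $X_k-Y_k$ is independent of $\mathcal F_0$. Its df is $G_k:=\mathbb E[\tau_{V_k}G]$, where $V_k:=L_k-Y_k$, and $\sup_k\mathbb E\phi(V_k)<\infty$ by (10). Hence $\sup_k\|G_k^{(j)}\|<\infty$ for $1\le j\le p$. Consider the Taylor remainder

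$$R_k(z):=\tau_zG_k-\sum_{j=0}^p\frac{(-z)^j}{j!}\,G_k^{(j)}.$$

It is a $p$ times continuously differentiable map from $\mathbb R$ to $\mathcal H$, with $R_k^{(j)}(0)=0$ for $0\le j\le p$.

Fix $x$ and put $f(z):=G_k(x-z)$. Then $(-1)^jF^{(j)}(x)=\mathbb E[f^{(j)}(Y_k)]$. The second identity in (7) therefore gives

$$\mathbb E[\xi_k(x)\mid\mathcal F_0]=f(Y_k)-\sum_{j=0}^p\mathbb E[f^{(j)}(Y_k)]\,P_j^{Y_k}(Y_k).$$

By the first identity in (7), the right-hand side does not change when we subtract from $f$ its Taylor polynomial of degree $p$. Thus

$$\mathbb E[\xi_k\mid\mathcal F_0]=R_k(Y_k)-\sum_{j=0}^p\mathbb E[R_k^{(j)}(Y_k)]\,P_j^{Y_k}(Y_k).\tag{12}$$

It remains to bound the remainder. By (8), $\|R_k^{(j)}(z)\|\le C(1+|z|)^r$ for all $z$ and $0\le j\le p$. Also by (8),

$$\|R_k^{(p)}(z)\|=\|\tau_zG_k^{(p)}-G_k^{(p)}\|\le C\|\tau_zG^{(p)}-G^{(p)}\|.$$

Let $\omega(\delta)$ be the supremum of the last expression over $|z|\le\delta$, so that $\omega(\delta)\to0$ as $\delta\to0$. Integrating $p-j$ times when $|z|\le\delta$, we find

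$$\|R_k^{(j)}(z)\|\le\omega(\delta)|z|^{p-j}+C_\delta|z|^r\mathbf 1_{\{|z|>\delta\}}.$$

Insert $z=Y_k$, use (11) and $r\ge p$, and let first $k\to\infty$ and then $\delta\to0$. This yields $\|R_k^{(j)}(Y_k)\|_2=o(d_k^{p-j})$. Since $\|P_j^{Y_k}(Y_k)\|_2=O(d_k^j)$ by (7) and (11), every term in (12) has norm $o(d_k^p)$. ∎

**Lemma 3.4.** *As $n\to\infty$, $\ \|S_n\|_2=o(nd_n^p)$.*

**Proof.** The sequence $b_n:=nd_n^p$ is regularly varying with index $\kappa:=1-p(\beta-\frac12)$, and $\kappa>\frac12$ by (d). Put $s_n:=\|S_n\|_2$ and $e_n:=\|\mathbb E[S_n\mid\mathcal F_0]\|_2$. Lemma 3.3 and Karamata's theorem give $e_n=o(b_n)$. By stationarity,

$$s_{2m}^2=2s_m^2+2\,\mathbb E\big\langle S_m,\mathbb E[S_{2m}-S_m\mid\mathcal F_m]\big\rangle\le2(s_m+e_m)^2 .$$

So $s_n\le\sqrt2\,(s_m+e_m)+s_1$ for $m=\lfloor n/2\rfloor$. Fix $\theta\in(2^{1/2-\kappa},1)$. For large $n$, the ratios $u_n:=s_n/b_n$ then satisfy

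$$u_n\le\theta\,u_{\lfloor n/2\rfloor}+o(1).$$

Hence $(u_n)$ is bounded, and $\limsup u_n\le\theta\limsup u_n$. Thus $u_n\to0$. ∎

### 3.3. The martingale part and the conclusion

**Lemma 3.5.** *As $n\to\infty$, $\ \mathbb E\|M_n\|_\phi=O(\sqrt n\log n)$.*

**Proof.** Put $Q_0^2:=\sum_{k\in\mathbb Z}\phi(k)^2M_n(k)^2$ and, for $j\ge1$,

$$Q_j^2:=\sum_{k\in\mathbb Z}\phi(k2^{-j})^2\big(M_n((k+1)2^{-j})-M_n(k2^{-j})\big)^2 .$$

Since $G(x-L_t)=\mathbb P[X_t\le x\mid\mathcal F_{t-1}]$, the summands of $M_n$ are martingale differences. Therefore

$$\mathbb E[M_n(k)^2]\le n\,\mathbb P[|X_1|\ge|k|],\qquad \mathbb E[(M_n(y)-M_n(x))^2]\le n\,\mathbb P[x<X_1\le y]\quad(x<y).$$

As $\mathbb E|X_1|^{2\lambda+1}<\infty$, we obtain $\mathbb E[Q_j^2]\le Cn$ uniformly in $j\ge0$.

Let $J:=\lceil\log_2n\rceil$. For $x\in2^{-J}\mathbb Z$, the interval $(\lfloor x\rfloor,x]$ is a disjoint union of dyadic intervals, at most one from each level $1,\dots,J$. Hence $\phi(x)|M_n(x)|\le C\sum_{j=0}^JQ_j$ on this grid.

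For $x$ between neighboring grid points $x'<x''$, monotonicity of the indicators and of $G$ gives

$$|M_n(x)|\le|M_n(x')|\vee|M_n(x'')|+\sum_{t=1}^n\big(G(x''-L_t)-G(x'-L_t)\big).$$

Because $\phi(u)G'(u-z)\le\phi(z)\|G'\|_\phi$, it follows that

$$\|M_n\|_\phi\le C\sum_{j=0}^JQ_j+\frac Cn\sum_{t=1}^n\phi(L_t).$$

Taking expectations proves the lemma. ∎

**Proof of Theorem 3.1.** By (d), $\sqrt n\log n=o(nd_n^p)$. So (5) follows from (8), (9) and Lemmas 3.4 and 3.5. Next,

$$d_n^{-p}\mathcal E_{n,p-1}=d_n^{-p}\mathcal E_{n,p}+(-1)^pF^{(p)}T_n .$$

The $\|\cdot\|_\phi$-norm of the first term tends to zero in probability by (5). The map $z\mapsto(-1)^pF^{(p)}z$ is continuous from $\mathbb R$ into $\mathbb D_\phi$ and has separable range. The assertion now follows from (6) and Slutsky's lemma. ∎
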